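# A short proof of the Gaudron–Trouvé estimates for empirical means of finite Markov chains with rare transitions

Claude

*Autonomous unpublished manuscript*

**Summary.** Gaudron and Trouvé bounded the integrated autocovariance and autocorrelation time of a finite, possibly non reversible, Markov chain with rare transitions in terms of its energy landscape. For observables that are constant on the ground states, they gave a separation condition and a sign condition under which the bounds are attained. We give a short, elementary proof of both theorems, with no coupling, cycle decomposition or exit time estimates. Their strong aperiodicity assumption is relaxed to aperiodicity. One clause of the theorem on autocorrelation times is printed without a non vanishing hypothesis that its original proof uses. We restore this hypothesis and show that it is necessary.

*Mathematics Subject Classification:* 60J10, 60F05, 60J45, 65C05

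*Keywords:* Autocorrelation time – Rare transitions – Green function – Energy landscape

## 1. Introduction

Let $E$ be a finite set and $q$ an irreducible aperiodic Markov kernel on $E$. Let $(Q_\beta)_{\beta\ge0}$ be Markov kernels such that

$$\kappa^{-1}q(x,y)e^{-\beta V(x,y)}\le Q_\beta(x,y)\le\kappa\, q(x,y)e^{-\beta V(x,y)},\qquad x,y\in E, \tag{1}$$

where $\kappa\ge1$, and the cost $V(x,y)\in[0,+\infty]$ is infinite exactly when $q(x,y)=0$. These assumptions hold throughout the paper. Let $(X_k)$ be the chain with kernel $Q_\beta$ and $\mu_\beta$ its invariant law. For a non constant function $h:E\to\mathbb R$, write $c_h(k)$ for the covariance of $h(X_0)$ and $h(X_k)$ at equilibrium. The integrated autocovariance and the integrated autocorrelation time of $h$ are

$$c_{\mathrm{int},h}=\tfrac12c_h(0)+\sum_{k\ge1}c_h(k),\qquad \rho_{\mathrm{int},h}=\frac{c_{\mathrm{int},h}}{c_h(0)} .$$

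The variance in the central limit theorem for the empirical mean of $h$ is $2c_{\mathrm{int},h}$.

The main results of Gaudron and Trouvé [9, Theorems 2 and 3] bound the exponential orders of these quantities as $\beta\to\infty$, and give conditions on the landscape and on $h$ under which the bounds are reached. Their proof, the only one we know of, runs two independent copies of the chain until they meet. It applies the exit estimates of Trouvé [11] on $E\times E$, and then compares the cycles and costs of the product chain with those of a single copy. This takes eleven lemmas.

We work with one copy of the chain, killed at one ground state. By a classical identity, $c_{\mathrm{int},h}$ is a quadratic form in the centred observable, with coefficients given by the Green function of the killed chain. Counting the crossings of level sets gives the order of the diagonal coefficients and shows that they control the others. All the upper bounds follow from this. For the lower bounds, it remains to see that the negative terms of the form are negligible, which we do by a union bound over edges. Apart from basic properties of finite chains, the only result we quote is the tree formula for $\mu_\beta$, which serves to define the energy.

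The ingredients have antecedents. The relations between asymptotic variances and occupation times are standard (see [2, Chapter 2]). The Poisson equation, from which we start, is mentioned in the introduction of [9] but not pursued there. The estimates in our Lemmas 1 and 2 are known through the theory of cycles (see [11] and [9, Theorem 1 and Lemma 1]), and we prove them directly. The reversible form of the order estimate in Lemma 1 appears in Beltrán and Landim [3, Lemma 4.1], and non reversible capacities are studied by Gaudillière and Landim [8]. Bounding the gaps of a potential by the flux out of its level sets is an idea used by Lovász and Kannan [10] for mixing times and by Benjamini and Kozma [4] for resistances. The first entrance edges in Lemma 2 are those of the spanning tree construction of Aldous [1] and Broder [5]. What we add is the observation that these tools, applied to a single chain, suffice for both theorems.

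Section 2 contains the definitions. The two theorems are stated in Sections 3 and 4 and proved in Section 5. Section 6 shows by an example that clause (ii)(3) of [9, Theorem 3] needs the correction made in Section 4.

A related approach was taken by Dupuis and Wu [6] for small noise diffusions with a unique ground state. They use regeneration near that state to bound the variance of empirical means from above, and they treat the matching lower bound in a special case.

## 2. The energy landscape

**Notation 1.** For non negative functions of $\beta$, we write $u\lesssim v$ if $u\le Kv$ for all $\beta\ge0$, with $K$ independent of $\beta$. We write $u\asymp v$ if $u\lesssim v\lesssim u$, and $u\propto v$ if these two bounds hold for all large $\beta$. The symbols $o(\cdot)$ and $\to$ refer to $\beta\to\infty$. We drop the index $\beta$ from $Q_\beta$ and $\mu_\beta$.

The tree formula [7, Chapter 6, Lemma 3.1] states that $\mu(x)$ is proportional to $\sum_{\mathcal T}\prod_{(y,z)\in\mathcal T}Q(y,z)$, where $\mathcal T$ ranges over the spanning trees of $E$ directed towards $x$. Together with (1), it gives a function $U$ with $\min U=0$, the *virtual energy*, such that

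$$\mu(x)\asymp e^{-\beta U(x)} . \tag{2}$$

Let $F=\{U=0\}$ be the set of ground states. We fix $f_0\in F$ once and for all.

The following definitions are those of [9]. A path from $x$ to $y$ is a sequence $x=x_0,\dots,x_n=y$. It is a path *in* $B$ if $x_k\in B$ for $0<k<n$.

**Definition 1.** The *communication altitude* is given by $A_c(x,x)=U(x)$ and, for $x\ne y$,

$$A_c(x,y)=\min\ \max_{k<n}\,\big[U(x_k)+V(x_k,x_{k+1})\big],$$

the minimum being over the paths from $x$ to $y$. We put $A_c(x,D)=\min_{y\in D}A_c(x,y)$.

Looking at the first edge of a path, and concatenating paths, we get

$$U(x)\le A_c(x,y),\qquad A_c(x,z)\le A_c(x,y)\vee A_c(y,z). \tag{3}$$

**Definition 2.** For $B\subset E$, let $C_B(x,x)=0$ and, for $x\neq y$,

$$C_B(x,y)=U(x)+V(x,y)-A_c(x,B^c\cup\{y\})\ \ge0 .$$

Let $C_B^*(x,y)$ be the infimum of $\sum_kC_B(x_k,x_{k+1})$ over the paths in $B$ from $x$ to $y$. For $a,b\notin F$, we write $a\leadsto b$ if $C^*_{(F\cup\{b\})^c}(a,b)=0$. In particular $a\leadsto a$.

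**Definition 3.** For $Z\subset E$, *condition $C(Z)$* means that

$$A_c(a,F)>\max_{f,f'\in F}A_c(f,f')\qquad\text{for all }a\in Z .$$

**Notation 2.** The critical constants of both theorems are maxima of the functions

$$\Phi_\theta(a)=\max_{b\ne a}\big[A_c(a,b)-\theta U(a)-\theta U(b)\big],\qquad\theta\in\{1,2\}.$$

## 3. The integrated autocovariance

**Notation 3.** Let $I=\max_E\Phi_2$. When $F\ne E$, let

$$I^*=\max_{a\notin F}\Phi_2(a),\qquad E_{I^*}=\{a\notin F:\Phi_2(a)=I^*\}.$$

**Theorem 1** ([9, Theorem 2]). *Assume (1), with $q$ irreducible and aperiodic, and let $h:E\to\mathbb R$ be non constant.*

(i) *We have $c_{\mathrm{int},h}\lesssim e^{\beta I}$.*

(ii) *Suppose that $h$ is constant on $F$.*

1. *We have $c_{\mathrm{int},h}\lesssim e^{\beta I^*}$.*
2. *If $h=h(f_0)$ on $E_{I^*}$, then $c_{\mathrm{int},h}\lesssim e^{\beta I'}$ for some $I'<I^*$.*
3. *Suppose that $h\ne h(f_0)$ at some point of $E_{I^*}$, that $C(E_{I^*})$ holds, and that $(h(a)-h(f_0))(h(b)-h(f_0))\ge0$ whenever $a,b\in E_{I^*}$, $U(a)=U(b)$ and $a\leadsto b$. Then $c_{\mathrm{int},h}\propto e^{\beta I^*}$.*

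*Remark 1.* In [9] the family is assumed to be strongly aperiodic. This is a condition on the transitions of zero cost, and it implies that $q$ is aperiodic. Here aperiodicity is used only for the convergence of $\sum_kQ^k(h-\mu(h))$.

## 4. The integrated autocorrelation time

**Notation 4.** Let $H_0=\max_E\Phi_1$. When $F\ne E$, let

$$H^*=\max_{a\notin F}\Phi_1(a),\qquad E_{H^*}=\{a\notin F:\Phi_1(a)=H^*\}.$$

For non constant $h$, let $U_h=\min\{U(x):h(x)\ne h(f_0)\}$ and

$$Z_h=\{a\in E_{H^*}:\ U(a)=U_h,\ h(a)\ne h(f_0)\}.$$

**Theorem 2** ([9, Theorem 3], see Remark 2). *Assume (1), with $q$ irreducible and aperiodic, and let $h:E\to\mathbb R$ be non constant.*

(i) *We have $\rho_{\mathrm{int},h}\lesssim e^{\beta H_0}$.*

(ii) *Suppose that $h$ is constant on $F$.*

1. *We have $\rho_{\mathrm{int},h}\lesssim e^{\beta H^*}$.*
2. *If $Z_h=\emptyset$, then $\rho_{\mathrm{int},h}\lesssim e^{\beta H'}$ for some $H'<H^*$.*
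3. *Suppose that $Z_h\ne\emptyset$, that $C(E_{H^*})$ holds, and that $(h(a)-h(f_0))(h(b)-h(f_0))\ge0$ whenever $a,b\in Z_h$ and $a\leadsto b$. Then $\rho_{\mathrm{int},h}\propto e^{\beta H^*}$.*

*Remark 2.* The statement printed in [9] has the set $\{a\in E_{H^*}:U(a)=U_h\}$ in place of $Z_h$. This does not affect the sign condition, and our clause (ii)(2) contains the printed one. The printed clause (ii)(3) asks for a point $i_*\in E_{H^*}$ with $U(i_*)=U_h$, but omits the requirement $h(i_*)\ne h(f_0)$, which its proof uses. By (ii)(2), the conclusion is false whenever no such point meets this requirement. Theorem 2 therefore covers every case in which the printed clause is true.

## 5. Proofs

### 5.1. The killed chain

Let $P_x$ be the law of the chain started at $x$. For non empty $D\subset E$, put

$$T_D=\inf\{k\ge0:X_k\in D\},\qquad G_D(x,y)=\sum_{k\ge0}P_x(X_k=y,\ k<T_D),$$

and write $T_y$ for $T_{\{y\}}$. The Green function $G_D$ is finite, and it vanishes if $x$ or $y$ lies in $D$. The strong Markov property gives

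$$G_D(x,y)=P_x(T_y<T_D)\,G_D(y,y). \tag{4}$$

**Lemma 1.** *The altitude $A_c$ is symmetric. Moreover, if $D\neq\emptyset$ and $a\notin D$, then*

$$\max_{x\in E}\frac{G_D(a,x)}{\mu(x)}=\frac{G_D(a,a)}{\mu(a)}\asymp e^{\beta A_c(a,D)} .$$

*Proof.* Let $\varphi(x,y)=\mu(x)Q(x,y)\asymp e^{-\beta(U(x)+V(x,y))}$, and let $\varphi(W)=\sum_{x\in W,\,y\notin W}\varphi(x,y)$ be the flux out of a set $W$. Since $\mu$ is invariant, $\varphi(W)=\varphi(W^c)$. We first check that

$$m(a,D):=\min\{\varphi(W):a\in W\subset D^c\}\asymp e^{-\beta A_c(a,D)} . \tag{5}$$

An optimal path from $a$ to $D$ leaves each such $W$ by an edge with $U(x)+V(x,y)\le A_c(a,D)$. This gives the lower bound. For the upper bound, let $W$ consist of $a$ and the states that can be reached from $a$ along edges with $U(x)+V(x,y)<A_c(a,D)$. This set misses $D$, and every edge leaving it has $U(x)+V(x,y)\ge A_c(a,D)$. So (5) holds. As $m(a,\{b\})=m(b,\{a\})$ for $a\ne b$, the altitude is symmetric.

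Now let $m=m(a,D)$ and $u(x)=G_D(a,x)/\mu(x)$. Under $P_a$, the expected number of times $k<T_D$ at which $(X_k,X_{k+1})=(x,y)$ is $u(x)\varphi(x,y)$. If $W\subset D^c$, the number of exits from $W$ up to time $T_D$, minus the number of entrances, is $1_W(a)$. Hence

$$\sum_{x\in W,\ y\notin W}\big[u(x)\varphi(x,y)-u(y)\varphi(y,x)\big]=1_W(a). \tag{6}$$

Let $s<t$ be two consecutive values of $u$. The set $W=\{u\ge t\}$ misses $D$, because $u\ge0$ and $u=0$ on $D$. For this set, the left side of (6) is at least

$$t\varphi(W)-s\varphi(W^c)=(t-s)\varphi(W),$$

which is positive by irreducibility. Therefore $a\in W$, and then $t-s\le1/m$. Taking $t=\max u$ shows that $u$ is largest at $a$, and adding up the gaps gives $u(a)\le|E|/m$. Finally, (6) applied to a set that attains the minimum in (5) gives $1\le u(a)\,m$. Thus $u(a)\asymp 1/m$. ∎

**Lemma 2.** *If $a,b\notin F$ and $a\leadsto b$ fails, then $P_a(T_b<T_F)\to0$.*

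*Proof.* Let $D=F\cup\{b\}$ and $B=D^c$. For $x\in B$ and $y\ne x$, let $\Omega_{xy}$ be the event that the first visit to $D\cup\{y\}$ is made by a jump from $x$ to $y$. By (4) and Lemma 1,

$$P_a(\Omega_{xy})=G_{D\cup\{y\}}(a,x)\,Q(x,y)\le G_{D\cup\{y\}}(x,x)\,Q(x,y)\asymp e^{-\beta C_B(x,y)} .$$

Suppose that $T_b<T_F$. To each $y\ne a$ with $T_y\le T_b$, attach its predecessor $x=X_{T_y-1}$. Then $x\in B$, $T_x<T_y$, and $\Omega_{xy}$ occurs. Following predecessors back from $b$, we obtain a path in $B$ from $a$ to $b$ such that $\Omega_{xy}$ occurs for each of its edges. Since $C_B^*(a,b)>0$, one of these edges has $C_B(x,y)>0$. A union bound over the finitely many such pairs $(x,y)$ ends the proof. ∎

### 5.2. Altitudes measured from a ground state

Put

$$d(x)=A_c(x,f_0),\qquad L_\theta=\max_{x\in E}\,[d(x)-\theta U(x)] .$$

**Lemma 3.** *Let $\theta\in\{1,2\}$.*

(i) *For $a\ne f_0$, we have $\Phi_\theta(a)=(d(a)\vee L_\theta)-\theta U(a)$.*

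(ii) *If $a\notin F$ maximizes $\Phi_\theta$ over $F^c$ and $C(\{a\})$ holds, then $d(a)>L_\theta$.*

*Proof.* By (3) and symmetry, $A_c(a,b)\le d(a)\vee d(b)$ and $d(b)\le A_c(a,b)\vee d(a)$. So $A_c(a,b)$ and $d(b)$ are either equal or both at most $d(a)$. In both cases

$$d(a)\vee[A_c(a,b)-\theta U(b)]=d(a)\vee[d(b)-\theta U(b)] .$$

Take the maximum over $b\ne a$. The left side becomes $\Phi_\theta(a)+\theta U(a)$, since its bracket equals $d(a)$ at $b=f_0$. The right side becomes $d(a)\vee L_\theta$. This proves (i).

For (ii), let $x$ attain $L_\theta$. If $x\in F$, then $L_\theta=A_c(x,f_0)<A_c(a,F)\le d(a)$. If $x\notin F$, then by (i) and $U(a)>0$,

$$L_\theta\le\Phi_\theta(x)\le\Phi_\theta(a)<d(a)\vee L_\theta ,$$

so again $d(a)>L_\theta$. ∎

### 5.3. An estimate for a given observable

Both theorems will be read off from the next statement.

**Proposition 1.** *Let $h$ be non constant, with $h(f_0)=0$. Put*

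$$S=\{h\ne0\},\qquad J=\max_{a\in S}\Phi_2(a),\qquad M=\{a\in S:\Phi_2(a)=J\}.$$

(i) *We have $c_{\mathrm{int},h}\lesssim e^{\beta J}$.*

(ii) *Suppose that $d(a)>L_2$ for all $a\in M$, and that $h(a)h(b)\ge0$ whenever $a,b\in M$, $U(a)=U(b)$ and $a\leadsto b$. Then $c_{\mathrm{int},h}\propto e^{\beta J}$.*

Since $d\le L_2$ on $F$, the first hypothesis of (ii) implies $M\cap F=\emptyset$.

*Proof.* Let $G=G_{\{f_0\}}$ and $g=h-\mu(h)$. The series $\psi=\sum_{k\ge0}Q^kg$ converges and satisfies $(\mathrm{Id}-Q)\psi=g$. The function $\psi-\psi(f_0)$ satisfies the same equation and vanishes at $f_0$. The restrictions of $G$ and $\mathrm{Id}-Q$ to $E\setminus\{f_0\}$ are inverse matrices, so $\psi-\psi(f_0)=Gg$. As $\mu(g)=0$, we obtain $\sum_{k\ge0}c_h(k)=\mu(g\psi)=\mu(g\,Gg)$. That is,

$$c_{\mathrm{int},h}=\sum_{x,y\in E}g(x)g(y)\Gamma(x,y),\qquad\Gamma(x,y)=\mu(x)\big(G(x,y)-\tfrac12 1_{x=y}\big). \tag{7}$$

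We next estimate $\Gamma$. Let $p(x,y)=P_x(T_y<T_{f_0})$. By (4) and Lemma 1,

$$p(x,y)\,e^{\beta d(y)}\asymp\frac{G(x,y)}{\mu(y)}\lesssim e^{\beta d(x)} , \tag{8}$$

where the first two terms vanish if $x$ or $y$ is $f_0$. Up to a constant, the middle term is therefore at most $e^{\beta(d(x)\wedge d(y))}$, and also at most the geometric mean of the outer terms. With $w(x)=e^{\beta(d(x)/2-U(x))}$, this reads

$$\mu(x)G(x,y)\lesssim w(x)w(y)\,\min\Big(e^{-\beta|d(x)-d(y)|/2},\ \sqrt{p(x,y)}\Big). \tag{9}$$

Moreover $\mu(x)\lesssim w(x)^2$, because $d\ge U$. For $x\ne f_0$, we have $G(x,x)\ge1$, and $\mu(x)G(x,x)\asymp w(x)^2$ by Lemma 1. Hence

$$|\Gamma(x,y)|\lesssim w(x)w(y)\quad\text{for all }x,y,\qquad\qquad\Gamma(x,x)\asymp w(x)^2\quad\text{for }x\ne f_0. \tag{10}$$

(i) For $a\in S$, Lemma 3(i) gives

$$d(a)-2U(a)\le\Phi_2(a)\le J,\qquad L_2-2U(a)\le\Phi_2(a)\le J . \tag{11}$$

The first pair of inequalities shows that $h(x)^2w(x)^2\lesssim e^{\beta J}$ for all $x$. Since $w(x)^2\le e^{\beta L_2}$, the second pair shows that

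$$\mu(h)^2w(x)^2\lesssim\max_{a\in S}e^{\beta(L_2-2U(a))}\le e^{\beta J}. \tag{12}$$

Thus $|g(x)|w(x)\lesssim e^{\beta J/2}$, and (i) follows from (7) and (10).

(ii) For $a\in M$, the hypothesis and Lemma 3(i) give $J=d(a)-2U(a)>L_2-2U(a)$. In particular $w(a)=e^{\beta J/2}$. For $a\in S\setminus M$, we have $\Phi_2(a)<J$ in (11). It follows from (11) and (12) that $\mu(h)w(x)=o(e^{\beta J/2})$ for all $x$, and that $h(x)w(x)=o(e^{\beta J/2})$ for $x\notin M$. By (7) and (10),

$$c_{\mathrm{int},h}=\sum_{a,b\in M}h(a)h(b)\Gamma(a,b)+o(e^{\beta J}).$$

The diagonal terms are positive and of order $e^{\beta J}$, by (10). Off the diagonal, $\Gamma(a,b)=\mu(a)G(a,b)\ge0$. So it suffices to show that the minimum in (9) tends to $0$ for each pair $a,b\in M$ with $h(a)h(b)<0$.

If $U(a)\ne U(b)$, this holds because $d(a)-d(b)=2(U(a)-U(b))\ne0$. If $U(a)=U(b)$, then $a\leadsto b$ fails by hypothesis. The strong Markov property at $T_F$ gives

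$$p(a,b)\le P_a(T_b<T_F)+\max_{f\in F}p(f,b).$$

The first term tends to $0$ by Lemma 2. The second tends to $0$ by (8), since $d(f)\le L_2<d(b)$ for $f\in F$. ∎

### 5.4. The two theorems

Adding a constant to $h$ does not change its covariances. We therefore assume that $h(f_0)=0$, and keep the notation $S$, $J$, $M$.

*Proof of Theorem 1.* We have $J\le I$, so Proposition 1(i) gives (i). If $h$ is constant on $F$, then $S\subset F^c$. Hence $J\le I^*$, with equality exactly when $S$ meets $E_{I^*}$. This gives (ii)(1) and (ii)(2).

Under the hypotheses of (ii)(3), we have $J=I^*$ and $M=S\cap E_{I^*}$. Lemma 3(ii) shows that $d>L_2$ on $M$, and Proposition 1(ii) applies. ∎

*Proof of Theorem 2.* We have

$$c_h(0)=\tfrac12\sum_{x,y}\mu(x)\mu(y)(h(x)-h(y))^2\asymp e^{-\beta U_h}. \tag{13}$$

Indeed, every non zero term has $x$ or $y$ in $S$, and a term with $x\in S$, $U(x)=U_h$ and $y=f_0$ has the stated order. By Proposition 1(i), $\rho_{\mathrm{int},h}\lesssim e^{\beta(J+U_h)}$.

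For $a\in S$, the definition of $\Phi_\theta$ gives

$$\Phi_2(a)+U_h\le\Phi_2(a)+U(a)\le\Phi_1(a).$$

Hence $J+U_h\le H_0$, which proves (i). If $h$ is constant on $F$, the same inequalities give $\Phi_2(a)+U_h\le H^*$ for $a\in S$, and equality forces $a\in Z_h$. This proves (ii)(1) and (ii)(2).

Under the hypotheses of (ii)(3), let $a\in Z_h$. Lemma 3(ii) gives $d(a)>L_1\ge L_2$. By Lemma 3(i),

$$\Phi_2(a)+U_h=d(a)-U(a)=\Phi_1(a)=H^* .$$

Thus $J+U_h=H^*$ and $M=Z_h$. Proposition 1(ii) and (13) give the result. ∎

## 6. Concluding remarks

The situation described in Remark 2 does occur. Take $E=\{f_0,a,b\}$ and

$$Q(f_0,a)=\tfrac14e^{-2\beta},\qquad Q(a,f_0)=Q(f_0,b)=\tfrac14e^{-\beta},\qquad Q(b,f_0)=\tfrac14 ,$$

with no transition between $a$ and $b$, and with the remaining mass on the diagonal. Then (1) holds with $q=Q_0$ and $\kappa=2$. Every state has a loop of zero cost, so the family is strongly aperiodic in the sense of [9].

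By detailed balance, $U(a)=U(b)=1$. Also $d(a)=2$ and $d(b)=1$, so $L_1=1$ and $L_2=0$. Lemma 3(i) gives

$$\Phi_1(a)=1,\qquad\Phi_1(b)=0,\qquad\Phi_2(b)=-1 .$$

Thus $H^*=1$, $E_{H^*}=\{a\}$, and $C(E_{H^*})$ holds. The observable $h=1_{\{b\}}$ is non negative and has $U_h=U(a)$, so it satisfies the printed hypotheses of [9, Theorem 3(ii)(3)]. That clause would give $\rho_{\mathrm{int},h}\propto e^{\beta}$. However, $J+U_h=0$, so $\rho_{\mathrm{int},h}$ is bounded.

The corollaries of [9] are not affected by this correction. They concern the observables $U$ and $1_{\{U\ge\lambda\}}$, which are functions of the energy. Any non constant function $h$ of the energy differs from $h(f_0)$ on the whole level $\{U=U_h\}$, so for it the printed and the corrected statements coincide.

## References

1. Aldous, D.: The random walk construction of uniform spanning trees and uniform labelled trees. SIAM J. Discrete Math. **3**, 450–465 (1990)
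2. Aldous, D., Fill, J.A.: Reversible Markov Chains and Random Walks on Graphs. Unfinished monograph (2002)
3. Beltrán, J., Landim, C.: Metastability of reversible finite state Markov processes. arXiv:1009.4090
4. Benjamini, I., Kozma, G.: A resistance bound via an isoperimetric inequality. arXiv:math/0212322
5. Broder, A.: Generating random spanning trees. Proc. 30th IEEE Symposium on Foundations of Computer Science, 442–447 (1989)
6. Dupuis, P., Wu, G.-J.: Large deviation properties of the empirical measure of a metastable small noise diffusion. arXiv:2002.12722
7. Freidlin, M.I., Wentzell, A.D.: Random Perturbations of Dynamical Systems. Springer (1984)
8. Gaudillière, A., Landim, C.: A Dirichlet principle for non reversible Markov chains and some recurrence theorems. arXiv:1111.2445
9. Gaudron, I., Trouvé, A.: Fluctuations of empirical means at low temperature for finite Markov chains with rare transitions in the general case. Probab. Theory Relat. Fields **111**, 215–251 (1998)
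10. Lovász, L., Kannan, R.: Faster mixing via average conductance. Proc. 31st ACM Symposium on Theory of Computing, 282–287 (1999)
11. Trouvé, A.: Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. Ann. Inst. H. Poincaré Probab. Statist. **32**, 299–348 (1996)
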